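# Stopping window and sample complexity of warm-started Bregman iterative regularization for sparse phase retrieval with outliers

Claude

*Autonomous unpublished manuscript*

This paper asks whether ModelBI, the model-function Bregman iteration of Yang, Zhang, Wang and Cheng, regularizes as well as the penalized problem from which it is derived. We consider real Gaussian phase retrieval of an $s$-sparse unit vector in $\mathbb R^d$ from $m\gtrsim s\log d$ intensities, a small constant fraction of which are outliers. The method uses the absolute loss, a sparse warm start, exact subproblem solutions, and constant parameters in a specified range. The answer is governed by an explicit function $\tau_\epsilon$ of the sorted entries of the signal. Early stopping attains accuracy $\epsilon$ when $m\gtrsim(s+\tau_\epsilon^2)\log d$. Conversely, when $m\lesssim\tau_\epsilon^2\log d$, there are a warm start and an outlier pattern for which, with high probability, no iterate attains this accuracy. The converse assumes that $d$ exceeds a fixed power of $m$, that $\epsilon\lesssim1/\log d$, that the parameters are nonrandom, and that dual ties are broken by least norm. In this regime the worst-case sample complexity has order $s\min\{s,\log(1/\epsilon)\}\log d$. In contrast, order $s\log d$ measurements make the signal a sharp local minimizer of the penalized problem, and they suffice for a restarted ModelBI.

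**KEYWORDS**

Bregman iterations, early stopping, sparse phase retrieval, outliers, sample complexity

## 1. Introduction

We study the recovery of an $s$-sparse unit vector $x^\natural\in\mathbb R^d$ from $m\le d$ corrupted intensities $b_i=\langle a_i,x^\natural\rangle^2+\omega_i$. A natural variational model is

$$\min_{x\in\mathbb R^d}\ \psi(x):=f(x)+\bar\mu\|x\|_1,\qquad f(x):=\frac1m\sum_{i=1}^m\big|\langle a_i,x\rangle^2-b_i\big|. \tag{$\mathcal P$}$$

Bregman iterative regularization [1, 2] replaces the penalty by its Bregman distance to the current iterate, so that the iteration number becomes the regularization parameter. It was extended to smooth nonconvex losses in Benning et al. [3] and Zhang et al. [4]. Yang et al. [5] combined it with the model functions of Mukkamala et al. [6]. Their algorithm, ModelBI, handles nonsmooth losses, and the loss in $(\mathcal P)$ is their Model A.

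The theory in [5] concerns convergence to a critical point of $f$, and the experiments there have $m>d$. When $m<d$, minimizing $f$ can fit the outliers, so the relevant object is the path. Does the path of ModelBI pass close to $x^\natural$, and does it do so with as few measurements as $(\mathcal P)$ requires?

Earlier work suggests that it should. For linear least squares, Osher et al. [7] proved that Bregman paths recover sparse signals under nearly the same conditions as the lasso; see also Molinari et al. [8]. For sparse phase retrieval with the squared loss and sub-exponential noise, Wu and Rebeschini [9] analyzed early-stopped mirror descent. They require $m\gtrsim s^2\log^2d$ and nonzero entries of size at least of order $s^{-1/2}$. For linear measurements with outliers, Ma and Fattahi [10] showed that a reparametrized subgradient method on the absolute loss stays near the signal during a window of iterations. They require $m\gtrsim s^2\log d$, multiplied by logarithms and a power of the dynamic range of the signal. The results of [9, 10] need no warm start, but their sample sizes are only shown to be sufficient. On the variational side, sharpness of $f$ was used by Duchi and Ruan [11], and Huang et al. [12] obtained optimal sample sizes for constrained absolute-deviation models.

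We show that the answer depends on the signal and is negative in general. If $\alpha_1\ge\alpha_2\ge\cdots$ are the moduli of the nonzero entries of a vector $x$, put

$$Q_i:=\Big(\sum_{j\ge i}\alpha_j^2\Big)^{1/2},\qquad \tau_\epsilon(x):=\sum_i\frac{\alpha_i}{\max\{\epsilon,Q_i\}}. \tag{1}$$

Let $\mu$ be the weight of the Bregman term in ModelBI. Our results are for Gaussian measurements with $m\gtrsim s\log d$, a small constant fraction of outliers, and the warm starts and parameters of Assumption 3.2.

- **Recovery.** The iterates are $\epsilon$-accurate from order $\mu(\tau_\epsilon(x^\natural)+\sqrt s)+\log(1/\epsilon)$ steps until order $\mu\sqrt{m/\log d}$ steps (Theorem 4.5). The outliers may be adversarial. For signals with Gaussian nonzero entries, order $s\log d$ measurements suffice.
- **Sharpness.** Both ends of this window are sharp, up to constants and the additive terms $\mu\sqrt s+\log(1/\epsilon)$ (Theorem 4.9). Here we assume $d\ge m^{C_0}$ for an absolute constant $C_0$, $\epsilon\lesssim1/\log d$, a nonrandom start and parameters, and least-norm multipliers. Under these conditions some signals need order $s^2\log d$ measurements at high accuracy, even with the best stopping index (Corollary 5.1).
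- **Comparison.** The additional cost is incurred neither by the local solution of $(\mathcal P)$ nor by ModelBI with thresholded restarts (Propositions 5.2 and 5.3).

Informally, the subgradients of the absolute loss do not shrink with the residual. The outliers therefore push the dual variable at a constant rate until they are fitted. Meanwhile the signal is found one scale at a time, which forces the dual variable along a curve of length about $\tau_\epsilon$. Recovery requires the second process to finish first. To our knowledge, this signal-dependent threshold and the resulting gap between Bregman and variational regularization are new.

Section 2 collects the properties of $\tau_\epsilon$ and of Gaussian matrices that we need. Section 3 states the assumptions and the algorithm. Section 4 determines the stopping window, Section 5 derives the sample complexities, and Section 6 concludes.

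## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. For $r\in\mathbb R^m$, let $|r|_q:=(m^{-1}\sum_i|r_i|^q)^{1/q}$. Products and squares of vectors in $\mathbb R^m$ are taken entrywise, and $1_O$ is the indicator vector of a set $O$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The matrix $A\in\mathbb R^{m\times d}$, with $2\le m\le d$, has independent $\mathcal N(0,1)$ entries, rows $a_i^T$ and columns $A_j$. The unit vector $x^\natural$ is fixed, and $y:=Ax^\natural$. We put

$$T:=\frac1{64}\sqrt{\frac m{\log d}},\qquad N(v):=\|v\|+\frac{\|v\|_1}T,\qquad \ell(v):=2|y\,Av|_1,$$

and $\operatorname{dist}(x):=\min\{\|x-x^\natural\|,\|x+x^\natural\|\}$.

### 2.1. The function $\tau_\epsilon$

**Lemma 2.1.** *Let $0<\epsilon\le1$.*

*(i) Every $s$-sparse unit vector satisfies $\tau_\epsilon(x)^2\le s\min\{s,1+2\log(1/\epsilon)\}$.*

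*(ii) If the $\alpha_i$, $i\in I$, are within a factor $2$ of each other, then their terms in (1) sum to at most $4\sqrt{|I|}$. This also holds for $\epsilon=0$.*

*(iii) If $\epsilon\le1/2$, some $s$-sparse unit vector satisfies $\tau_\epsilon(x)^2\ge\frac s8\min\{s,\lfloor\log_2(1/\epsilon)\rfloor\}$.*

*Proof.* (i) Each term of (1) is at most $1$. Since $\alpha_i^2=Q_i^2-Q_{i+1}^2$, the Cauchy–Schwarz inequality also gives

$$\tau_\epsilon(x)^2\le s\int_0^1\frac{dt}{\max\{\epsilon^2,t\}}=s\big(1+2\log(1/\epsilon)\big).$$

(ii) The $l$-th last index $i$ of $I$ satisfies $Q_i\ge\sqrt l\,\alpha_i/2$, and $\sum_{l\le|I|}2/\sqrt l\le4\sqrt{|I|}$.

(iii) Let $H:=\min\{s,\lfloor\log_2(1/\epsilon)\rfloor\}$ and $n:=\lfloor s/H\rfloor$. For each $j=1,\dots,H$ take $n$ entries equal to $\beta2^{-j}/\sqrt n$, where $\beta\ge1$ normalizes the vector. In group $j$ we have $\max\{\epsilon,Q_i\}\le2\beta2^{-j}$. Hence $\tau_\epsilon\ge H\sqrt n/2\ge\sqrt{sH/8}$. ∎

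**Remark 1.** The projection of the ray $\{tx:t\ge0\}$ onto the cube $[-1,1]^d$ is a curve of length $\sum_i\alpha_i/(Q_i+Q_{i+1})$. This lies between $\tau_0(x)/2$ and $\tau_0(x)$. Grouping entries into dyadic bands, as in (ii), is familiar from the analysis of CoSaMP [13].

### 2.2. Restricted norm estimates

**Lemma 2.2.** *There is an absolute constant $\eta\in(0,1)$ such that the following hold with probability at least $1-Ce^{-cm}$.*

*(G1) $\|A\|\le3\sqrt d$, $|y|_2\le2$, and $|y1_O|_2\le10^{-4}$ whenever $|O|\le\eta m$.*

*(G2) For all $v\in\mathbb R^d$, we have $|Av|_2\le2N(v)$ and $N(v)\le128\,\ell(v)+3\|v\|_1/T$.*

*Proof.* We use standard Gaussian estimates [14, 15], which give the first two bounds in (G1) directly. Choose $\vartheta$ with $\mathbb E(|y_1|-\vartheta)_+^2\le10^{-10}$. By Gaussian concentration, the vector with entries $(|y_i|-\vartheta)_+$ has $|\cdot|_2$-norm at most $2\cdot10^{-5}$ with probability $1-e^{-cm}$. Then $|y1_O|_2\le\vartheta\sqrt\eta+2\cdot10^{-5}$, which proves (G1) for small $\eta$.

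The set $\mathcal B:=\{v:N(v)\le1\}$ lies in the Euclidean unit ball. Its Gaussian width $\Gamma$ is at most $T\sqrt{2\log(2d)}\le\sqrt m/32$. Chevet's inequality, and symmetrization followed by contraction, give respectively

$$\mathbb E\sup_{\mathcal B}|Av|_2\le1+\frac{\Gamma}{\sqrt m},\qquad \mathbb E\sup_{\mathcal B}\Big||Av|_1-\sqrt{2/\pi}\,\|v\|\Big|\le\frac{4\Gamma}{\sqrt m}\le\frac18.$$

Both suprema are $m^{-1/2}$-Lipschitz in $A$ for the Frobenius norm. So with probability $1-Ce^{-cm}$, all $v$ satisfy

$$|Av|_2\le2N(v),\qquad |Av|_1\ge\frac34\|v\|-\frac14N(v)=\frac12N(v)-\frac{3\|v\|_1}{4T}.$$

Since $\mathbb P(|y_i|<1/64)\le0.8/64$, with probability $1-e^{-cm}$ at most $m/64$ entries of $y$ are that small. Discarding them and using the Cauchy–Schwarz inequality, we get

$$\ell(v)\ge\frac1{32}\Big(|Av|_1-\frac18|Av|_2\Big)\ge\frac1{128}\Big(N(v)-\frac{3\|v\|_1}T\Big).\qquad∎$$

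### 2.3. Estimates for wide matrices

The next lemma is needed only for the lower bound. Its first part is the $\ell_1$-quotient property [16].

**Lemma 2.3.** *Let $d\ge m^3$, and let $J$ be a fixed set of at least $d/2$ columns. The following hold with probability at least $1-C/m$.*

*(G3) Every $r\in\mathbb R^m$ equals $Av$ for some $v$ with $\|v\|_1\le128T|r|_2$.*

*(G4) For every $w\in\mathbb R^m$, if at most $m$ indices $j\in J$ satisfy $|\langle A_j,w\rangle|>1+1/\log d$, then at most $Cm\log d$ satisfy $|\langle A_j,w\rangle|>1$.*

*Proof.* We may assume that $m$ is large and $w\ne0$. Let $\Psi(t):=\mathbb P(|y_1|>t)$. For $t\ge0$ we have $\Psi(t)\le e^{-t^2/2}$ and $-\Psi'(t)/\Psi(t)\le t+1$. The count $M(w):=\#\{j\in J:|\langle A_j,w\rangle|>1\}$ has mean $\bar M(w)=|J|\Psi(t)$, where $t:=1/\|w\|$.

The sets $\{a:|\langle a,w\rangle|>1\}$ are unions of two half-spaces. Their shatter coefficient therefore satisfies $\mathsf S(n)\le(n+1)^{2(m+1)}$. Put $\Lambda:=\log\mathsf S(2|J|)+\log(4m)\le Cm\log d$. The relative Vapnik–Chervonenkis inequalities [17, Theorem 5.1] state that, with probability at least $1-2/m$, all $w$ satisfy $\bar M-M\le2\sqrt{\Lambda\bar M}$ and $M-\bar M\le2\sqrt{\Lambda M}$. Consequently,

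$$\bar M\le2M+4\Lambda,\qquad M\le2\bar M+4\Lambda. \tag{2}$$

If $\|A^Tw\|_\infty\le1$, then $M(w)=0$, so $e^{-t^2/2-t}\le\Psi(t)\le8\Lambda/d\le d^{-1/2}$. Hence $\|w\|\le2/\sqrt{\log d}$. Linear programming duality gives

$$\min\{\|v\|_1:Av=r\}=\max\{\langle r,w\rangle:\|A^Tw\|_\infty\le1\}\le128T|r|_2.$$

For (G4), let $t':=t(1+1/\log d)$. The hypothesis and (2) give $|J|\Psi(t')\le2m+4\Lambda$. If $t\ge\sqrt{2\log d}$, then $\bar M(w)\le1$. Otherwise $\log(\Psi(t)/\Psi(t'))\le(t'-t)(t'+1)\le6$. In both cases $\bar M(w)\le Cm\log d$, and (2) bounds $M(w)$. ∎

## 3. Problem setting and ModelBI algorithm

With $\eta$ from Lemma 2.2, we fix the absolute constants

$$B_*:=\frac{32}\eta,\qquad \kappa_*:=\frac1{1100B_*},\qquad \gamma:=\frac{\eta\kappa_*^2}{20000},\qquad C_0:=(40B_*)^2.$$

We have not tried to optimize them.

**Assumption 3.1.** *The fixed unit vector $x^\natural$ is $s$-sparse, $b=y^2+\omega$, and $48\sqrt s\le T$.*

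**Assumption 3.2.** *The start $x^0$ is $s$-sparse and $e_0:=\|x^0-x^\natural\|\le\gamma$. The parameters satisfy $0<\delta\le m/(20d)$ and $\lambda:=\delta\mu\ge s^{-1/2}$.*

The loss and the model function of [5, Section 5.1] are

$$f(x)=|(Ax)^2-b|_1,\qquad f(x;\bar x)=|2(A\bar x)(Ax)-(A\bar x)^2-b|_1.$$

They satisfy the model approximation property in the form

$$|f(x)-f(x;\bar x)|\le|A(x-\bar x)|_2^2. \tag{3}$$

The assumptions can be read as follows.

- The condition on $T$ says that $m$ is at least a constant multiple of $s\log d$.
- By (3) and (G1), the model constant can be taken as $L=18d/m$. The bound on $\delta$ thus ensures the stepsize rule $\delta<1/L$ of [5].
- Since $\|x^\natural\|_\infty\ge s^{-1/2}$, the bound on $\lambda$ covers the customary choice $\lambda\ge10\|x^\natural\|_\infty$ of Lai and Yin [18]. The two parameter bounds imply $\mu\sqrt s\ge20d/m\ge20$.

> **Algorithm 1 (ModelBI [5] for the loss in $(\mathcal P)$).**
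>
> **Initialization:** Choose $x^0,\delta,\mu$, and set $p^0=\operatorname{sgn}(x^0)$, where $\operatorname{sgn}(0)=0$.
>
> **Iteration:** For $k\ge0$, compute
> $$\begin{aligned}x^{k+1}&=\operatorname*{argmin}_x\Big\{f(x;x^k)+\frac{\|x-x^k\|^2}{2\delta}+\mu\big(\|x\|_1-\langle p^k,x\rangle\big)\Big\},\\ \xi^{k+1}&=\frac2mA^T(w^{k+1}Ax^k),\\ p^{k+1}&=p^k-\frac1{\delta\mu}\big(x^{k+1}-x^k+\delta\xi^{k+1}\big),\end{aligned}$$
> where $w^{k+1}$ is an admissible multiplier.

A multiplier $w^{k+1}\in[-1,1]^m$ is *admissible* if two conditions hold. First, it agrees with the sign of $2(Ax^k)(Ax^{k+1})-(Ax^k)^2-b$ wherever this vector is nonzero. Second, it yields $p^{k+1}\in\partial\|\cdot\|_1(x^{k+1})$.

- These are the optimality conditions of the strongly convex subproblem, as used in [5, Lemma 4.4]. A point is the minimizer exactly when it has an admissible multiplier, and then $\xi^{k+1}\in\partial_xf(x^{k+1};x^k)$.
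- The admissible multipliers form a nonempty compact convex set. Our upper bounds allow any choice from it. The lower bound uses the element of least Euclidean norm.

We write $v^k:=x^k-x^\natural$ and $z^k:=p^k+x^k/\lambda$. Then

$$z^k=z^0+\frac1mA^TW^k,\qquad W^k:=-\frac2\mu\sum_{l<k}w^{l+1}Ax^l,\qquad |x_j^k|=\lambda(|z_j^k|-1)_+. \tag{4}$$

The Bregman distance of $\|\cdot\|_1+\|\cdot\|^2/(2\lambda)$ at $(x^k,z^k)$ is

$$D_k(u):=\|u\|_1-\langle p^k,u\rangle+\frac{\|u-x^k\|^2}{2\lambda}\ge0.$$

## 4. Stopping window analysis

Throughout this section, Assumptions 3.1 and 3.2 are in force, and deterministic statements are made on the event (G1)–(G2).

### 4.1. Recovery inside the window

We start with the usual three-point estimate.

**Lemma 4.1 (Descent property).** *For all $k\ge0$ and $u\in\mathbb R^d$,*

$$f(x^{k+1})-f(u)\le\mu\big(D_k(u)-D_{k+1}(u)\big)+|A(x^k-u)|_2^2. \tag{5}$$

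*Moreover, $f(x^{k+1})\le f(x^k)$ and $f(x^{k+1};x^k)\le f(x^k)$.*

*Proof.* Since $z^{k+1}-z^k=-\xi^{k+1}/\mu$ and the model is convex,

$$\mu\big(D_k(u)-D_{k+1}(u)-D_k(x^{k+1})\big)=\langle\xi^{k+1},x^{k+1}-u\rangle\ge f(x^{k+1};x^k)-f(u;x^k).$$

Also $\mu D_k(x^{k+1})\ge\|x^{k+1}-x^k\|^2/(2\delta)\ge|A(x^{k+1}-x^k)|_2^2$. Applying (3) twice gives (5). The other claims follow by taking $u=x^k$ in (5) and in the display above. ∎

We need two elementary bounds on the loss. By (G1),

$$|f(\pm x^\natural+v)-f(x^\natural)|\le4|Av|_2+|Av|_2^2. \tag{6}$$

Next, let $O$ be any set of measurements and $\nu:=|\omega1_{O^c}|_1$. Use $|t-\omega_i|-|\omega_i|\ge-|t|$ on $O$, and $|t-\omega_i|-|\omega_i|\ge|t|-2|\omega_i|$ off $O$. For all $v\in\mathbb R^d$ and $\chi\in\mathbb R^m$, this and (G2) give

$$|2y\,Av+\chi-\omega|_1-f(x^\natural)+2\nu\ge\ell(v)-8|y1_O|_2N(v)-|\chi|_1. \tag{7}$$

The loss is constant along the kernel of $A$, so it is not sharp at $x^\natural$ when $m<d$. It is, however, sharp along an initial part of the path.

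**Lemma 4.2 (Sharpness along the path).** *Let $B\ge1$ and $\kappa:=1/(1100B)$. Suppose that $|y1_O|_2\le\kappa/8$ and $e_0+\nu\le\kappa^2/256$. Define the nonincreasing sequence*

$$E_k:=\frac{f(x^k)-f(x^\natural)+2\nu}{2\kappa}.$$

*Then, for $0\le k\le B\mu T$,*

$$N(v^k)\le E_k\le E_0\le\frac{16(e_0+\nu)}\kappa\le\frac\kappa{16}. \tag{8}$$

*Proof.* The vector $v^0$ is $2s$-sparse, so $N(v^0)\le2e_0$ and $|Av^0|_2\le4e_0\le\kappa/4$. By (6), $f(x^0)-f(x^\natural)\le32e_0$. This proves the bounds on $E_0$.

We argue by induction. Fix $k\le B\mu T$, assume that $|Av^l|_2\le\kappa/4$ for all $l<k$, and write $v=v^k$. The sparsity of $x^\natural$ and the subgradient inequality give

$$\|v\|_1-2\sqrt s\|v\|\le\|x^k\|_1-\|x^\natural\|_1\le\langle p^k,v\rangle.$$

By (4), $p^k=p^0-(v-v^0)/\lambda+A^TW^k/m$. Each of the first two terms contributes at most $\sqrt s\|v\|$ to $\langle p^k,v\rangle$. Since $Ax^l=y+Av^l$, the third contributes at most

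$$\frac2\mu\sum_{l<k}|(Ax^l)(Av)|_1\le BT\big(\ell(v)+\kappa N(v)\big).$$

Thus $\|v\|_1/T\le(1/12+1/1100)N(v)+B\ell(v)$. Substituting this into (G2) gives $N(v)\le262B\ell(v)$, and so $\ell(v)\ge4\kappa N(v)$. The right side of (7) is therefore at least

$$3\kappa N(v)-|\chi|_1. \tag{9}$$

For $k\ge1$, take $\chi=2(Av)(Av^{k-1})-(Av^{k-1})^2$. Then $|\chi|_1\le\kappa N(v)+\kappa^2/16$, and the first term of (7) equals $f(x^k;x^{k-1})\le f(x^0)$. Hence

$$2\kappa E_0\ge2\kappa N(v)-\kappa^2/16.$$

It follows that $N(v)\le\kappa/8$ and $|Av|_2\le\kappa/4$, which closes the induction.

Finally, for $k\ge0$ take $\chi=(Av)^2$. Now $|\chi|_1\le\kappa N(v)$, and the first term of (7) equals $f(x^k)$. So (9) yields $E_k\ge N(v)$. ∎

In the next two lemmas, $\alpha_i$ and $Q_i$ refer to $x^\natural$. Bounding the Bregman distance through the coordinates whose signs are still wrong is an idea of [7]. The following version keeps track of all scales of the signal.

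**Lemma 4.3 (Bregman distance bound).** *If $\|v^k\|\le\varrho$, then*

$$D_k(x^\natural)\le2\sum_{i:\,Q_i\le2\varrho}\alpha_i+\frac{\sqrt s\,\varrho^2}2.$$

*Proof.* Label the support of $x^\natural$ so that $|x_i^\natural|=\alpha_i$. Let $U$ be the set of its indices with $x_i^kx_i^\natural\le0$, and let $V:=\{i:Q_i\le2\varrho\}$. Then $\|x_U^\natural\|\le\varrho$ and $\|x^\natural\|_1-\langle p^k,x^\natural\rangle\le2\|x_U^\natural\|_1$. It suffices to prove $\|x_U^\natural\|_1\le\|x_V^\natural\|_1$, and we may assume $U\not\subset V$.

Let $j$ be the last index outside $V$. Since $U$ contains an index at most $j$, we have $\alpha_j\le\varrho$. Hence $\|x_V^\natural\|^2=Q_j^2-\alpha_j^2\ge\varrho^2\ge\|x_U^\natural\|^2$, and therefore

$$\|x^\natural_{U\setminus V}\|_1\le\frac{\|x^\natural_{U\setminus V}\|^2}{\alpha_j}\le\frac{\|x^\natural_{V\setminus U}\|^2}{\alpha_j}\le\|x^\natural_{V\setminus U}\|_1.\qquad∎$$

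**Lemma 4.4 (Number of steps at one scale).** *Assume the hypotheses of Lemma 4.2 with $B=1$. Let $\varrho>0$ satisfy $\varrho\ge8\nu/\kappa$. The number of $k\le\mu T$ with $\varrho/2<E_k\le\varrho$ is at most*

$$1+\frac\mu\kappa\Big(\frac4\varrho\sum_{i:\,Q_i\le2\varrho}\alpha_i+\sqrt s\,\varrho\Big). \tag{10}$$

*Proof.* These indices form an interval. If both $k$ and $k+1$ belong to it, then (5), (G2) and (8) give

$$\mu\big(D_k(x^\natural)-D_{k+1}(x^\natural)\big)\ge2\kappa E_{k+1}-2\nu-4E_k^2\ge\kappa\varrho-\frac{\kappa\varrho}4-\frac{\kappa\varrho}4=\frac{\kappa\varrho}2.$$

Sum these inequalities and apply Lemma 4.3 at the first index of the interval. ∎

**Theorem 4.5 (Recovery inside the window).** *Let Assumption 3.1 hold. With probability at least $1-Ce^{-cm}$, the following is true simultaneously for all $\epsilon\in(0,1]$, all $x^0,\delta,\mu$ satisfying Assumption 3.2, and all admissible multipliers. If $|\omega1_{O^c}|_1\le\gamma\epsilon$ for some set $O$ with $|O|\le\eta m$, then $\|x^k-x^\natural\|\le\epsilon$ whenever*

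$$C\mu\big(\tau_\epsilon(x^\natural)+\sqrt s\big)+\log_2(1/\epsilon)\le k\le\mu T. \tag{11}$$

*The vector $\omega$ may depend on $A$, and its entries in $O$ are arbitrary.*

*Proof.* By (G1) and the choice of $\gamma$, Lemma 4.2 applies with $B=1$. Lemma 4.4 applies to every $\varrho=2^j\epsilon$ with $j\ge1$. Only the scales with $\varrho<2E_0\le1$ contain iterates. There are at most $\log_2(1/\epsilon)$ of them, and their sum is at most $2$. For each $i$,

$$\sum_{j\ge1:\ Q_i\le2^{j+1}\epsilon}\frac1{2^j\epsilon}\le\frac4{\max\{\epsilon,Q_i\}}.$$

Summing (10), we find that at most

$$\log_2(1/\epsilon)+1100\mu\big(16\tau_\epsilon(x^\natural)+2\sqrt s\big)$$

indices $k\le\mu T$ have $E_k>\epsilon$. They form an initial segment, so (8) completes the proof. ∎

### 4.2. Overfitting after the window

The lower bound uses a simple corruption: a fixed group of sensors has the wrong gain. Let $O_*:=\{1,\dots,\lfloor\eta m\rfloor\}$ and

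$$b=(y+\gamma y1_{O_*})^2. \tag{12}$$

These data satisfy the hypothesis of Theorem 4.5 for every $\epsilon$. For the rest of Section 4 we assume (12), that $d\ge m^{C_0}$, and that $x^0,\delta,\mu$ are nonrandom. Put $K:=\lfloor B_*\mu T\rfloor$.

**Lemma 4.6 (No return after overfitting).** *With probability at least $1-C/m$, we have $\operatorname{dist}(x^k)>c/\log d$ for every $k\ge K$.*

*Proof.* Let $J$ be the complement of the supports of $x^\natural$ and $x^0$. We work on the event where (G1)–(G4) hold and $|y1_{O_*}|_2^2\ge\eta/2$. It has probability at least $1-C/m$. On this event,

$$\eta\gamma\le f(x^\natural)=(2\gamma+\gamma^2)|y1_{O_*}|_2^2\le\gamma. \tag{13}$$

By (G3) and (G1), there is $\bar v$ with $A\bar v=\gamma y1_{O_*}$ and $\|\bar v\|_1\le128\cdot10^{-4}\gamma T$. Since $\ell(\bar v)\le2\cdot10^{-8}\gamma$, (G2) gives $N(\bar v)\le\gamma$. The point $u:=x^\natural+\bar v$ satisfies $f(u)=0$ and $N(u-x^0)\le3\gamma$. Hence

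$$D_0(u)\le2\|u-x^0\|_1+\frac{\sqrt s}2\|u-x^0\|^2\le7\gamma T.$$

Apply Lemma 4.2 with $B=B_*$, $O=\emptyset$ and $\nu=f(x^\natural)\le\gamma$. It gives $|A(x^k-u)|_2\le65\gamma/\kappa_*$ for $k\le K$. Averaging (5) over $k<K$, and using monotonicity and $K\ge\frac78B_*\mu T$, we obtain

$$f(x^K)\le\frac{8\gamma}{B_*}+\frac{65^2\gamma^2}{\kappa_*^2}\le\frac{\eta\gamma}2.$$

By (13), $f(x^k)\le f(x^\natural)-\eta\gamma/2$ for all $k\ge K$.

Fix such a $k$, and choose the sign in $v=x^k\mp x^\natural$ so that $\|v\|=\operatorname{dist}(x^k)$. By (6) and (G2), $N(v)\ge c$. We may assume $\|v\|\le1/\log d$. For $j\in J$, (4) gives

$$|v_j|=\lambda\big(|\langle A_j,W^k/m\rangle|-1\big)_+.$$

So at most $\lambda^{-2}\le s\le m$ of these inner products exceed $1+1/\log d$ in modulus. By (G4), $v$ has at most $Cm\log d$ nonzero entries. Therefore

$$c\le N(v)\le\Big(1+\frac{C\sqrt{m\log d}}T\Big)\|v\|\le C\log d\,\|v\|.\qquad∎$$

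**Remark 2.** A threshold that decays with $d$ is natural here. In linear regression, even the minimum $\ell_1$-norm interpolator of noisy data has an error that decays logarithmically in $d/m$ [19].

### 4.3. Delay before the window

It remains to show that small entries cannot be found early. From now on the multipliers have least norm.

Let $x^\circ$ be obtained from $x^\natural$ by setting to zero the entries in the support of $x^0$. In this subsection $\alpha_i$ and $Q_i$ refer to $x^\circ$. Label its support $1,\dots,n$ so that $|x_i^\circ|=\alpha_i$, and put $U_j:=\{j,\dots,n\}$.

We call *run $j$* the execution of Algorithm 1 with the columns in $U_j$ deleted and with the same $b,x^0,\delta,\mu$. Its iterates are extended by zero on $U_j$, and run $n+1$ is the actual algorithm. Let $W^{j,k}$ be the vector $W^k$ of run $j$, and define

$$q^{j,k}:=\frac1mA_{U_j}^TW^{j,k},\qquad k_j:=\inf\{k:\|q^{j,k}\|_\infty>1\}\in[1,\infty].$$

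Restricted problems of this kind occur in the primal–dual witness method [20] and in [7], where the columns outside the support are deleted. Here we delete nested parts of the support itself.

**Lemma 4.7 (Coupling of the runs).** *If $j\le j'\le n+1$ and $k<k_j$, then runs $j$ and $j'$ have the same iterates and multipliers up to step $k$. In particular, $k_1\le\dots\le k_n$, and*

$$x^k_{U_j}=0,\qquad z^k_{U_j}=q^{j,k}\qquad\text{for }k<k_j. \tag{14}$$

*Proof.* Suppose that the runs agree up to step $k-1$, and let $(x,w)$ be the output of run $j$ at step $k$. Recall that $z^0$ vanishes on $U_j$. The optimality conditions of run $j'$ at $x$ consist of those of run $j$, together with $|z_i^k|\le1$ for $i\in U_j\setminus U_{j'}$.

For the multiplier $w$, the additional conditions read $|q_i^{j,k}|\le1$, and they hold because $k<k_j$. Thus $x$ also solves the subproblem of run $j'$. The admissible set of run $j'$ is contained in that of run $j$ and contains $w$. Hence $w$ is the least-norm element of both sets. Induction proves the first claim, and the others follow from the definitions. ∎

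The next lemma conditions the deleted columns on one linear combination of them. Similar Gaussian decompositions appear in the analysis of sparse superposition codes [21].

**Lemma 4.8 (Alignment of the dual variable).** *With probability at least $1-C/m$, the following hold for all $j\le n$ and $k\le K$:*

$$\|q^{j,k+1}-q^{j,k}\|\le\frac{18}\mu,\qquad \|z_{U_1}^{k+1}-z_{U_1}^k\|\le\frac{18}\mu, \tag{15}$$

$$\|q^{j,k}-\theta^{j,k}x^\natural_{U_j}\|_\infty\le\frac1{20}\quad\text{for some }\theta^{j,k}\in\mathbb R. \tag{16}$$

*Proof.* Deleting columns does not increase $\|A\|$, so Lemma 4.1 holds for every run. On (G1)–(G2) we have $f(x^0)\le33\gamma\le1$ and $|b|_1\le5$. Every iterate $x$ of every run therefore satisfies $|Ax|_2^2\le f(x)+|b|_1\le9$. By (4),

$$|W^{j,k+1}-W^{j,k}|_2\le6/\mu\qquad(j\le n+1). \tag{17}$$

Also, (G2) gives $|Av|_2\le3\|v\|$ for $v$ supported on $U_1$. By duality, (17) implies (15).

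Let $P_j$ be the orthogonal projection of $\mathbb R^{U_j}$ onto the complement of $x^\natural_{U_j}$, and put $\zeta^{j,k}:=P_jq^{j,k}$. Run $j$ is a semialgebraic, hence measurable, function of the retained columns and of $b$. By (12), it is thus determined by the pair

$$\big(A_{U_j^c},\ A_{U_j}x^\natural_{U_j}\big).$$

The Gaussian matrix $A_{U_j}P_j$ is independent of this pair. Conditionally on the pair, each entry of $\zeta^{j,k}=m^{-1}(A_{U_j}P_j)^TW^{j,k}$ is therefore a centered Gaussian variable of variance at most $|W^{j,k}|_2^2/m$. This step does not condition on (G1)–(G2). For fixed $i,j,k$, it shows that

$$|\zeta_i^{j,k}|\le\sqrt{\frac{8\log m}m}\,|W^{j,k}|_2 \tag{18}$$

fails with probability at most $2m^{-4}$.

Note that $\mu\ge20d/(m\sqrt s)\ge1440$. Consider the multiples of $\lfloor\mu/720\rfloor$ in $[0,K]$. There are at most $C\sqrt m$ of them. Since $n\le m$, a union bound gives (18) at all these steps and for all $i,j$, with probability at least $1-C/m$.

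Intersect this event with (G1)–(G2). Then $|W^{j,k}|_2\le6B_*T$ by (17), so at these steps

$$\|\zeta^{j,k}\|_\infty\le B_*\sqrt{\log m/\log d}\le1/40.$$

Every $k\le K$ is within $\mu/720$ of such a step. By (15), passing to $k$ adds at most $1/40$. This proves (16). ∎

**Theorem 4.9 (Sharpness of the window).** *Let Assumptions 3.1 and 3.2 hold with nonrandom $x^0,\delta,\mu$, and let $d\ge m^{C_0}$. Run Algorithm 1 on the data (12) with least-norm multipliers. With probability at least $1-C/m$, for all $0<\epsilon\le c/\log d$ and all $k\ge0$,*

$$\operatorname{dist}(x^k)\le\epsilon\quad\Longrightarrow\quad\frac\mu{1728}\big(\tau_\epsilon(x^\circ)-9\sqrt s\big)\le k\le B_*\mu T. \tag{19}$$

*Here $x^\circ$ is the part of $x^\natural$ outside the support of $x^0$.*

*Proof.* Suppose that $\operatorname{dist}(x^k)\le\epsilon$. Lemma 4.6 gives $k<K$, which is the upper bound. By (14), $k_j\le k$ for every $j$ with $Q_j>\epsilon$.

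Divide $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ as follows. The block $I_t$ starts at the first unused index $j_t$ and consists of all $i\ge j_t$ with $\alpha_i\ge\alpha_{j_t}/2$. Let $H$ be the number of blocks with $Q_{j_t}>\epsilon$. For $t\le H$ put $l_t:=k_{j_t}-1$. By Lemma 4.7,

$$0\le l_1\le\dots\le l_H<k.$$

The definition of $k_{j_t}$ and (15) give $0.95\le\|q^{j_t,l_t}\|_\infty\le1$. By (16),

$$0.9\le|\theta^{j_t,l_t}|\,\alpha_{j_t}\le1.05.$$

Let $3\le t\le H$ and $i\in I_t$. Then $\alpha_i\ge\alpha_{j_t}/2$ and $\alpha_i\le\alpha_{j_{t-2}}/4$. From (14) and (16) we get

$$|z_i^{l_t}|\ge\frac{0.9}2-0.05=0.4,\qquad |z_i^{l_{t-2}}|\le\frac{1.05}4+0.05=0.3125.$$

Every coordinate of $z$ in $I_t$ thus moves by more than $1/12$ between these two steps. By (15),

$$\frac{\sqrt{|I_t|}}{12}\le\frac{18}\mu(l_t-l_{t-2}).$$

Summing over $t$ gives $\sum_{t=3}^H\sqrt{|I_t|}\le432k/\mu$.

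The entries outside the first $H$ blocks have Euclidean norm at most $\epsilon$, so they contribute at most $\sqrt s$ to $\tau_\epsilon(x^\circ)$. Lemma 2.1(ii) now yields

$$\tau_\epsilon(x^\circ)\le\sqrt s+4\sum_{t=1}^H\sqrt{|I_t|}\le9\sqrt s+\frac{1728k}\mu.\qquad∎$$

## 5. Application to sample complexity

This section determines when the stopping window is nonempty and compares the result with two other ways of using the same loss and regularizer.

### 5.1. Early-stopped ModelBI

**Corollary 5.1.** *Let Assumption 3.1 hold and let $0<\epsilon\le1$.*

*(i) Suppose that $m\ge C(s+\tau_\epsilon(x^\natural)^2)\log d$ and $\mu\ge\log_2(1/\epsilon)$. Under the hypotheses and on the event of Theorem 4.5, the iterate with index $\lfloor\mu T\rfloor$ is within $\epsilon$ of $x^\natural$.*

*(ii) Suppose that $m\le c\,\tau_\epsilon(x^\natural)^2\log d$, $d\ge m^{C_0}$ and $\epsilon\le c/\log d$. Obtain $x^0$ from $x^\natural$ by deleting the entries with $Q_i\le\gamma$. For any nonrandom $\delta,\mu$ allowed by Assumption 3.2, Algorithm 1 with data (12) and least-norm multipliers satisfies*

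$$\mathbb P\big(\operatorname{dist}(x^k)>\epsilon\ \text{ for all }k\ge0\big)\ge1-C/m.$$

*Proof.* For (i), the index $\lfloor\mu T\rfloor\ge\mu T/2$ satisfies (11) when the constant is large enough.

In (ii), we have $e_0\le\gamma$. The retained entries contribute at most $\sqrt s/\gamma$ to (1), so $\tau_\epsilon(x^\circ)\ge\tau_\epsilon(x^\natural)-\sqrt s/\gamma$. By (19), an $\epsilon$-accurate iterate would imply

$$\tau_\epsilon(x^\natural)\le(9+1/\gamma)\sqrt s+1728B_*T\le CT.$$

This contradicts the bound on $m$ when $c$ is small enough. ∎

**Remark 3.** The stopping index in (i) depends only on $\mu,m,d$. Part (ii) excludes every stopping rule, including one that knows $x^\natural$. Within the regime of the corollary, Lemma 2.1 shows that the worst-case threshold over $s$-sparse signals is

$$m\asymp s\min\{s,\log(1/\epsilon)\}\log d.$$

For example, if $\alpha_i$ is proportional to $2^{-i}$ and $\epsilon\le\alpha_s$, then every term of (1) is at least $\sqrt3/2$. The threshold is then of order $s^2\log d$.

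**Remark 4.** The experiments in [5] use Gaussian nonzero entries. Let $s_j$ count the entries with modulus in $(2^j,2^{j+1}]$ before normalization. Since $\tau_0$ is scale invariant, Lemma 2.1(ii) gives

$$\mathbb E\,\tau_0(x^\natural)\le4\sum_{j\in\mathbb Z}\sqrt{\mathbb Es_j}\le C\sqrt s.$$

By Markov's inequality, with any prescribed probability below one over such a signal, order $s\log d$ measurements suffice in (i) for every accuracy. These test signals therefore do not exhibit the gap.

### 5.2. Penalization and restarts

The next two results hold for every signal profile, and in particular for the instances in Corollary 5.1(ii). The first is a local penalized counterpart of the recovery guarantees in [11, 12], included for comparison.

**Proposition 5.2.** *Let Assumption 3.1 and (G1)–(G2) hold, and let $\omega$ have at most $\eta m$ nonzero entries. For $\bar\mu=1/(40T)$ and all $v$,*

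$$\psi(x^\natural+v)-\psi(x^\natural)\ge\frac{N(v)}{200}-4N(v)^2.$$

*Thus $x^\natural$ is the unique minimizer of $(\mathcal P)$ on $\{x:N(x-x^\natural)<1/800\}$. This set contains every start allowed by Assumption 3.2.*

*Proof.* By (7) with $\chi=(Av)^2$ and (G1)–(G2),

$$f(x^\natural+v)-f(x^\natural)\ge\Big(\frac1{128}-\frac1{1100}\Big)N(v)-\frac{3\|v\|_1}{128T}-4N(v)^2.$$

The penalty changes by at least $\bar\mu(\|v\|_1-2\sqrt s\|v\|)\ge\|v\|_1/(40T)-N(v)/960$. Adding the two bounds proves the claim. ∎

The cost of ModelBI can be removed by clearing its accumulated dual variable. Consider the following *cycle*: run Algorithm 1 for $\lceil C_1\mu\sqrt s\rceil$ steps, keep the $s$ entries of largest modulus, and use the result as a new $x^0$ with $p^0=\operatorname{sgn}(x^0)$.

**Proposition 5.3.** *There is an absolute constant $C_1$ with the following property. Let Assumptions 3.1 and 3.2 and (G1)–(G2) hold, let $T\ge2C_1\sqrt s$, and let $\omega$ have at most $\eta m$ nonzero entries. After $n$ cycles, the distance to $x^\natural$ is at most $2^{-n}e_0$.*

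*Proof.* Apply Lemmas 4.2 and 4.4 with $B=1$ and $\nu=0$. If $e_0=0$, the claim follows from (8). Otherwise consider the scales $\varrho=2^je_0/4$ with $j\ge1$. Since $E_0\le16e_0/\kappa$, at most $17$ of them satisfy $\varrho<2E_0$.

We have $\sum_{Q_i\le2\varrho}\alpha_i\le2\varrho\sqrt s$, so (10) is at most $10\mu\sqrt s/\kappa$ at each of these scales. With $C_1=170/\kappa$, the cycle has at most $\mu T$ steps and ends at a point $x$ with $\|x-x^\natural\|\le e_0/4$. A best $s$-sparse approximation of $x$ is within $2\|x-x^\natural\|\le e_0/2$ of $x^\natural$. The lemmas hold for all starts on the same event, so the argument can be repeated. ∎

## 6. Conclusion

We determined when the path of warm-started ModelBI passes near a sparse signal observed through Gaussian intensities with outliers. In the regime of Corollary 5.1, the threshold has order $(s+\tau_\epsilon^2)\log d$. It ranges from $s\log d$ for typical test signals to $s^2\log d$ for signals with many scales. With a nonsmooth loss, Bregman iterative regularization can thus require up to order $s$ times as many measurements as local recovery by the corresponding penalized problem. Thresholded restarts remove this gap.

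The analysis assumes a warm start and exactly solved subproblems, and its constants are far from practical values. The lower bound also assumes $d\ge m^{C_0}$, $\epsilon\lesssim1/\log d$, a nonrandom start and parameters, and least-norm multipliers. Whether it persists when $d$ is proportional to $m$, or for every choice of multipliers, is left open.
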